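# THE CHI-SQUARE BOUND FOR LAST PASSAGE TIMES OF CONVEX MINIMUM CONTRAST ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an estimator of a $d$-dimensional parameter which minimises a convex $U$-functional of order $m$ and is asymptotically standard normal at rate $n^{1/2}$. Suppose that the expected contrast is differentiable at its unique minimiser, and that the score is square integrable and non-degenerate there and has moments of order $r\ge1$ nearby. The rescaled last passage time is then asymptotically at least $\chi^2_d$ in distribution, while the known limit theorems give a strictly larger Brownian law. We prove that some estimator in this class attains $\chi^2_d$ if and only if either $d$ is even and $r<2$, or $d\ge3$ is odd, $m\ge2$ and $r<4/3$. In all other cases the rescaled mean exceeds $d$ asymptotically by at least a positive constant depending only on $d,m,r$ and the covariance of the projected score. The contrasts constructed to attain the bound have no finite Hessian.

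2020 *Mathematics subject classification*: primary 62F12; secondary 60F05, 62E20, 52A35.

*Keywords and phrases*: minimum contrast estimators, last passage time, relative efficiency, $U$-statistics, Helly's theorem.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent observations with law $F$, and write $Z=(X_1,\ldots,X_m)$. For a symmetric kernel $h$ of order $m$, let $U_nh$ be the average of $h(X_s)$ over the $m$-element subsets $s$ of $\{1,\ldots,n\}$, where $X_s=(X_i)_{i\in s}$. A contrast is a family of real measurable symmetric kernels $q(\theta,\cdot)$, $\theta\in\mathbb R^d$. The parameter $\theta_0$ and its minimum contrast estimator $\theta_n$ minimise, respectively,

$$Q(\theta)=Eq(\theta,Z)\qquad\text{and}\qquad Q_n(\theta)=U_nq(\theta,\cdot).$$

Our subject is the *last passage time*

$$\tau_\epsilon=\sup\{n\ge m:|\theta_n-\theta_0|>\epsilon\},\qquad \sup\emptyset=0.$$

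We use coordinates in which $n^{1/2}(\theta_n-\theta_0)$ is asymptotically standard normal, so that errors are measured in Mahalanobis distance.

For sample means, $\tau_\epsilon$ and its one-sided version were studied by Robbins, Siegmund and Wendel [14] and Kao [9]. Stute [15] treated one-dimensional $M$-estimators. Bose and Chatterjee [1] allowed non-smooth convex contrasts of any order. They assumed an expansion of $\nabla Q$, a mean square continuity condition on the score, and more than two moments. In the present coordinates, and with the inverse Hessian inserted in their formula, their conclusion reads

$$\epsilon^2\tau_\epsilon\Rightarrow\sup_{0\le t\le1}|W(t)|^2,\qquad \epsilon^2E\tau_\epsilon\to\kappa_d:=E\sup_{0\le t\le1}|W(t)|^2 \tag{1.1}$$

as $\epsilon\to0$, where $W$ is standard Brownian motion in $\mathbb R^d$.

Hjort and Fenstad [7] obtained this limit law for all estimators that are asymptotically linear with a uniformly small remainder, and Grønneberg and Hjort [5] extended the theory to Hadamard differentiable functionals. In these results the last passage law is determined by the asymptotic covariance, which links it to Pitman efficiency. Hjort [6] recently found other laws for means of stable variables, where the rate $n^{1/2}$ and the normal limit are lost as well.

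How far can (1.1) be improved while the normal limit is kept? Looking at the single sample size $\lceil y\epsilon^{-2}\rceil$ gives

$$\liminf_{\epsilon\to0}P[\epsilon^2\tau_\epsilon\ge y]\ge P[\chi^2_d\ge y],\qquad y>0, \tag{1.2}$$

and so $\liminf\epsilon^2E\tau_\epsilon\ge d$. Note that $d<\kappa_d$. If (1.2) is attained, a fixed volume confidence set designed for one sample size has the same asymptotic coverage *simultaneously for all larger sample sizes*.

We show that a fixed convex contrast can achieve this, and we determine exactly when. The answer depends on the moments of the score and on the parity of the dimension. For $m=1$, for instance, the bound can be attained in dimensions $2,4,6,\ldots$ and cannot be attained in dimensions $1,3,5,\ldots$. The results are stated in Section 2 and proved in Section 3.

## 2. Results

We choose $\theta_n$ as a measurable function of $X_1,\ldots,X_n$, with $\theta_n=\infty$ when $Q_n$ has no minimiser. The score $g(\theta,\cdot)$ is a measurable subgradient of $q$ in $\theta$. Put

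$$g_1(X_1)=E[g(\theta_0,Z)\mid X_1],\qquad V=Eg_1g_1^T.$$

Given integers $d,m\ge1$ and a real $r\ge1$, consider the following conditions.

(I) Each function $\theta\mapsto q(\theta,z)$ is convex.

(II) $E|q(\theta,Z)|<\infty$ for every $\theta$.

(III) $Q$ has a unique minimiser $\theta_0$ and is differentiable there.

(IV) $E|g(\theta_0,Z)|^2<\infty$, and $V$ is positive definite.

(V) $E|g(\theta,Z)|^r<\infty$ for all $\theta$ near $\theta_0$.

(VI) $n^{1/2}(\theta_n-\theta_0)\Rightarrow\mathcal N(0,I)$.

After standardisation, the assumptions of [1] imply these with $r>2$. Of the smoothness assumptions made there we retain only their consequences (III) and (VI). We first record that with two moments nothing new can occur.

**PROPOSITION 2.1.** *If (I)–(VI) hold with $r\ge2$, then (1.1) holds.*

This auxiliary result rests on the convexity method of Niemiro [12] and Hjort and Pollard [8], preceded by a step which recovers the curvature of $Q$ from (VI). For converse results of that kind when $d=1$, see Ferger [3].

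Call $(d,m,r)$ *subcritical* if one of the following holds:

(a) $d$ is even and $r<2$;

(b) $d\ge3$ is odd, $m\ge2$ and $r<4/3$.

**THEOREM 2.1.** *If $(d,m,r)$ is subcritical, there are $F$ and $q$ satisfying (I)–(VI), with $g(\theta_0,Z)$ bounded, for which*

$$\epsilon^2\tau_\epsilon\Rightarrow\chi^2_d\qquad\text{and}\qquad\epsilon^2E\tau_\epsilon\to d.$$

**COROLLARY 2.1.** *For every $d\ge2$, $m\ge1$ and $1\le r<2$, the weak convergence in (1.1) fails for some pair $(F,q)$ satisfying (I)–(VI).*

Theorem 2.1 also separates two notions of efficiency. Rescale the example by a factor $\sigma$ with $1<\sigma^2<\kappa_d/d$. Its asymptotic covariance is then larger than that of a standard normal sample mean, but its expected last passage time is asymptotically smaller.

Our main result shows that the list (a), (b) is complete.

**THEOREM 2.2.** *Suppose that $(d,m,r)$ is not subcritical and that (I)–(VI) hold. Then*

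(i) *$\epsilon^2\tau_\epsilon$ does not converge in law to $\chi^2_d$ along any sequence $\epsilon\to0$;*

(ii) *$\liminf_{\epsilon\to0}\epsilon^2E\tau_\epsilon\ge d+c$, where $c>0$ depends only on $d,m,r$ and $V$.*

The idea behind the parity is as follows. To attain (1.2), the sample must build a barrier which confines the estimator regardless of later scores. The probability that this has happened by time $t\epsilon^{-2}$ must be of order $t^{d/2}$ for small $t$. When $m=1$ or $r\ge4/3$, barriers are built by a Poisson number of exceptional observations, so this probability is a power series in $t$. Hence $d/2$ is an integer.

For $r\ge2$ the best constant in (ii) is $\kappa_d-d$. We do not determine it for $r<2$.

## 3. Proofs

Throughout, we normalise so that $\theta_0=0$ and $Q(0)=0$. The letter $C$ denotes constants which may change from line to line. Since $Eg(0,Z)$ is a subgradient of $Q$ at $0$, it vanishes by (III). Thus

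$$\rho(\theta,z)=q(\theta,z)-q(0,z)-\theta\cdot g(0,z)$$

is non-negative and convex in $\theta$, vanishes at $0$, and has mean $Q(\theta)$. Suppressing the dependence on $\epsilon$, put

$$L_n(x)=nU_n\rho(\epsilon x,\cdot),\qquad S_n=-n\epsilon\,U_ng(0,\cdot),\qquad x_n=\theta_n/\epsilon.$$

When finite, $x_n$ minimises $L_n(x)-x\cdot S_n$. This convex function vanishes at $0$, so

$$L_n(x_n)\le|x_n||S_n|\quad\text{if }x_n\ne\infty, \tag{3.1}$$

$$|x_n|<a\quad\text{if }\min_{|x|=a}L_n(x)>a|S_n|. \tag{3.2}$$

For $\sigma\in\{-1,1\}^d$ let $D_\sigma(M)=\{x:M\le\sigma_ix_i\le M+1\text{ for all }i\}$. If one point is chosen from each of these cubes, their convex hull contains $[-M,M]^d$, as a comparison of support functions shows.

The variable $\Psi_\delta=\delta^{-1}\max_{|\theta|\le2\delta}\rho(\theta,Z)$ bounds the Lipschitz constant of $\rho(\cdot,Z)$ on $\{|\theta|\le\delta\}$. It satisfies

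$$E\Psi_\delta^r\to0\qquad\text{as }\delta\to0. \tag{3.3}$$

Indeed, $\Psi_\delta\le\sum_v\rho(2d\delta v,Z)/\delta$, where $v$ runs over the coordinate vectors and their negatives. Each term is in $L^r$ for small $\delta$, because $\rho(\theta,Z)\le\theta\cdot(g(\theta,Z)-g(0,Z))$. It decreases as $\delta\downarrow0$, and its mean tends to $0$ by (III). Dominated convergence gives (3.3).

Write $\|\cdot\|_M$ for the supremum norm on $\{|x|\le M\}$, and let

$$\tilde\rho(\theta,X_1)=mE[\rho(\theta,Z)\mid X_1]-(m-1)Q(\theta).$$

The exponent $4/3$ in the next lemma is the one familiar from the Marcinkiewicz law for degenerate $U$-statistics (Giné and Zinn [4]).

**LEMMA 3.1.** *Assume (I)–(V). Fix $M$, and let $\epsilon\to0$ with $n\epsilon^2$ bounded.*

(i) *If $r\ge2$, then $E\|L_n-nQ(\epsilon\,\cdot)\|_M\to0$.*

(ii) *If $r\ge4/3$, then $E\|L_n-\sum_{i\le n}\tilde\rho(\epsilon\,\cdot,X_i)\|_M\to0$.*

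**PROOF.** Consider the functions in the Sobolev space $W^{1,d+1}$ of the ball $\{|x|<M\}$ which vanish at $0$, normed by the $L^{d+1}$ norm of the gradient. By Morrey's inequality, $\|\cdot\|_M\le C\|\cdot\|$. This space is isomorphic to a closed subspace of an $L^{d+1}$ space, and $d+1\ge2$. Martingale differences in it therefore satisfy

$$E\Big\|\sum_i\Delta_i\Big\|^\alpha\le C\sum_iE\|\Delta_i\|^\alpha,\qquad1\le\alpha\le2;$$

see Pisier [13].

The kernel $h=\rho(\epsilon\,\cdot,Z)$ has norm at most $C\epsilon\Psi_{M\epsilon}$. Write its Hoeffding decomposition as $U_nh=Eh+\sum_{k=1}^m\binom mkU_nh_k$, with $h_k$ completely degenerate of order $k$. Apply the martingale inequality $k$ times, each time in the largest remaining index and conditionally on the observations already fixed. This gives

$$nE\|U_nh_k\|\le Cn^{1-k(1-1/\alpha)}\epsilon\,(E\Psi_{M\epsilon}^\alpha)^{1/\alpha}.$$

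The exponent of $n$ is at most $1/2$ if $\alpha=2$ and $k\ge1$, or if $\alpha=4/3$ and $k\ge2$. Both assertions now follow from (3.3). □

**PROOF OF PROPOSITION 2.1.** First take $\epsilon=n^{-1/2}$ and put $\Lambda_n(x)=nQ(\epsilon x)$. Then $x_n\Rightarrow\mathcal N(0,I)$ and $S_n\Rightarrow\mathcal N(0,m^2V)$. The probability that $x_n\in D_\sigma(M)$ has a positive limit. By (3.1) and Lemma 3.1(i), the minimum of $\Lambda_n$ on each such cube is therefore bounded in $n$. By convexity, $(\Lambda_n)$ is locally bounded.

Along a subsequence of any given subsequence, $\Lambda_n$ converges locally uniformly to a finite convex function $\Lambda$, and $(x_n,S_n)\Rightarrow(x^*,S^*)$. Passing to the limit in the minimising property shows that $S^*$ is a subgradient of $\Lambda$ at $x^*$. Hence $S^*=\nabla\Lambda(x^*)$ almost surely.

By McCann's theorem [11], at most one gradient of a convex function, up to null sets, carries a given absolutely continuous law to another given law. So $\nabla\Lambda(x)=Hx$ with $H=mV^{1/2}$. As the limit does not depend on the subsequence,

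$$Q(\theta)=\tfrac12\theta^TH\theta+o(|\theta|^2). \tag{3.4}$$

Now fix $y>0$ and let $N=\lceil y\epsilon^{-2}\rceil$. Since $U$-statistics are reverse martingales, Doob's inequality, Lemma 3.1(i) and (3.4) give

$$\sup_{n\ge N}\ \sup_{|x|\le M}\big|\epsilon^{-2}U_n\rho(\epsilon x,\cdot)-\tfrac12x^THx\big|=o_P(1)$$

for every $M$. Doob's inequality also gives $\sup_{n\ge N}|U_ng(0,\cdot)|=O_P(\epsilon)$ and

$$\sup_{n\ge N}\Big|U_ng(0,\cdot)-\frac mn\sum_{i\le n}g_1(X_i)\Big|=O_P(N^{-1}).$$

If a convex function is uniformly close to a positive definite quadratic on a ball about the minimiser of the quadratic, then its own minimisers exist and are close to that point [8]. Consequently,

$$\sup_{n\ge N}\Big|\theta_n+\frac1n\sum_{i\le n}V^{-1/2}g_1(X_i)\Big|=o_P(\epsilon).$$

This uniform linear representation implies the weak convergence in (1.1), by the theorem in [7, Section 2].

It remains to prove uniform integrability. Convergence of convex functions on a dense set implies locally uniform convergence. So there are a finite set $G$ and $\eta>0$ such that every finite convex function within $2\eta$ of $\frac12x^THx$ on $G$ exceeds $\eta$ on the unit sphere. Consider the coordinates of $g(0,\cdot)$ together with the kernels

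$$\epsilon^{-1}\big(\rho(\epsilon x,\cdot)-Q(\epsilon x)\big),\qquad x\in G.$$

For small $\epsilon$, (3.2) and (3.4) show that $|\theta_n|>\epsilon$ forces $|U_nh|>\eta\epsilon/d$ for one of these kernels $h$. They are all centred and, by (3.3), dominated by one square integrable symmetric kernel $\Phi$.

Split each $h$ according to whether $\Phi>N\epsilon$, and centre both parts. Apply Doob's inequality with first moments to the large part and with fourth moments to the small part. By Jensen's inequality, the fourth moment of a $U$-statistic of $N$ observations is at most that of a mean of $\lfloor N/m\rfloor$ independent copies of its kernel. For every $N\ge m$ we obtain

$$P[\tau_\epsilon\ge N]\le C\left(\frac{E[\Phi;\Phi>N\epsilon]}{\epsilon}+\frac{E[\Phi^4;\Phi\le N\epsilon]}{\epsilon^4N^3}+\frac1{\epsilon^4N^2}\right).$$

Summation gives, for large $y$ and uniformly in small $\epsilon$,

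$$\epsilon^2\sum_{N\ge y\epsilon^{-2}}P[\tau_\epsilon\ge N]\le CE\big[\Phi^2\min(1,\Phi^2/y^2)\big]+C/y.$$

The right side tends to $0$ as $y\to\infty$. □

The examples start from the representation of Box and Muller [2]: a planar normal vector has a uniform direction and an independent exponential squared length. We take the direction from a sample mean and the length from a sample minimum, which can only decrease. Dimension three needs a suitable function of two minima.

**LEMMA 3.2.** *For $k=1,2$ there is a continuous function $\beta$ on $(0,\infty)^k$, homogeneous of degree one and increasing in each coordinate, such that $\min u\le\beta(u)\le2\max u$ and*

$$2\beta(E_1,\ldots,E_k)\sim\chi^2_{k+1}$$

*for independent standard exponential variables $E_i$.*

**PROOF.** For $k=1$ take $\beta(u)=u$. For $k=2$ put

$$v(a)=\frac2\pi(1+a^2)\int_{-\infty}^a\frac{db}{(1+b^2)^2},\qquad a\in\mathbb R.$$

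Direct calculation gives

$$v(a)+v(-a)=1+a^2,\qquad(1+a^2)v''(a)=2v(a),\qquad v(0)=\tfrac12,\qquad v'(0)=\tfrac2\pi.$$

The function $v$ is positive, strictly convex and tends to $0$ at $-\infty$. So $v'>0$, and $v(a)/v(-a)$ increases from $0$ to $\infty$. Every $u\in(0,\infty)^2$ is therefore uniquely of the form

$$u=\beta\,(v(a),v(-a)),\qquad\beta>0,\ a\in\mathbb R,$$

and this defines $\beta(u)$.

The absolute Jacobian of this change of variables is $\beta\,[v(a)v'(-a)+v'(a)v(-a)]$. By the differential equation the bracket is constant, and so equals $2/\pi$. The partial derivatives of $\beta$ are then $\frac\pi2v'(-a)$ and $\frac\pi2v'(a)$, both positive. The stated bounds follow from $\beta(1,1)=2$.

For $u=(E_1,E_2)$ the pair $(\beta,a)$ has density $\frac2\pi\beta e^{-\beta(1+a^2)}$. Integrating out $a$ leaves $2(\beta/\pi)^{1/2}e^{-\beta}$, the density of $\chi^2_3/2$. □

**PROOF OF THEOREM 2.1.** We first construct a block of dimension $k+1$ and order $k$, for $k=1,2$. Let $u$, $\xi$ and $\zeta$ be independent and uniformly distributed on $(0,1)^k$, on the unit sphere of $\mathbb R^{k+1}$ and on its unit ball, respectively. An observation is

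$$X=(Y,\xi,u),\qquad Y=\theta_0+(\min u)\,\zeta.$$

For a $k$-element set $s$, let $u_s$ be the coordinatewise minimum of the $u_i$, $i\in s$. Let $\underline u_s$ and $\overline u_s$ be its smallest and largest coordinates. Let $\xi_s$ be the average of the $\xi_i$, $i\in s$, and let $Y_s$ be the $Y_i$ for which $\min u_i=\underline u_s$, averaging in case of a tie. Put

$$b_s=(2\beta(u_s))^{1/2},\qquad w(a)=a^{1/2-k}(2-\log a),$$

and define the convex contrast

$$q(\theta,X_s)=-\theta\cdot\xi_s+w(\overline u_s)\big(|\theta-Y_s|-\underline u_s-b_s\big)_+. \tag{3.5}$$

On $(0,1)$ the weight $w$ is decreasing and at least $2$, so $Q_n$ always has a minimiser.

*Conditions (I)–(V).* With $\theta_0=0$ we have $|Y_s|\le\underline u_s\le b_s^2/2$. Hence $g(0,X_s)=-\xi_s$, the second term of (3.5) is $\rho$, and

$$w(\overline u_s)(|\theta|-b_s-b_s^2)_+\le\rho(\theta,X_s)\le w(\overline u_s)(|\theta|-b_s)_+. \tag{3.6}$$

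Also $|g|\le1+w(\overline u_s)$ and $P[\overline u_s\le a]\le(ka)^k$. This proves (II), (IV) and (V) for every $r<2k/(2k-1)$, that is, for $r<2$ when $k=1$ and for $r<4/3$ when $k=2$. By (3.6), for $\theta\ne0$,

$$0<Q(\theta)\le|\theta|\,E[w(\overline u_s);b_s<|\theta|].$$

The right side is $o(|\theta|)$ as $\theta\to0$, which proves (III).

*Location of the estimator.* Let $u_{(n)}$ be the coordinatewise minimum of $u_1,\ldots,u_n$, and put $B_n=(2\beta(u_{(n)}))^{1/2}$. The sequence $B_n$ is non-increasing, and Lemma 3.2 gives

$$nB_n^2=2\beta(nu_{(n)})\Rightarrow\chi^2_{k+1}.$$

Let $\bar\xi_n$ be the sample mean of the $\xi_i$. Its direction $e_n$ is uniform and independent of $B_n$.

Every $s\subset\{1,\ldots,n\}$ has $b_s\ge B_n$, and at least one has $u_s=u_{(n)}$. Put $\omega_n=n^{-k}w(\max u_{(n)})$. Then (3.6) and the inequality $Q_n(\theta_n)\le Q_n(B_ne_n)$ yield

$$e_n\cdot\theta_n\ge B_n+\frac{\omega_n}{|\bar\xi_n|}\big(|\theta_n|-B_n-B_n^2\big)_+.$$

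If $\omega_n\ge2|\bar\xi_n|$, it follows that

$$B_n\le e_n\cdot\theta_n\le|\theta_n|\le B_n+2B_n^2. \tag{3.7}$$

Fix $K>1$. For $N\le n\le KN$,

$$N^{1/2}\omega_n\ge K^{-k}(N\max u_{(N)})^{1/2-k}(2-\log\max u_{(N)}),$$

and the right side tends to infinity in probability. Doob's inequality gives $N^{1/2}\sup_{n\ge N}|\bar\xi_n|=O_P(1)$. So, with probability tending to one, (3.7) holds for all $n\in[N,KN]$. In particular $|\theta_n-B_ne_n|^2=O_P(B_n^3)$, and (VI) follows.

*A tail bound.* Let $\epsilon\le1$ and $p=\epsilon^2/64$. If $\overline u_s\le p$, then $b_s\le\epsilon/4$, so

$$\rho(\theta,X_s)\ge w(p)\epsilon/2\ge p^{1/2-k}\epsilon/2\qquad\text{for }|\theta|=\epsilon. \tag{3.8}$$

Suppose that $np\ge4$ and that, in each of the $k$ coordinates, at least $np/2$ of $u_1,\ldots,u_n$ are at most $p$. Then a fraction at least $p^k/8$ of the sets $s$ have $\overline u_s\le p$. Hence $U_n\rho(\theta,\cdot)\ge\epsilon^2/128$ on $|\theta|=\epsilon$. If also $|\bar\xi_n|<\epsilon/128$, then $|\theta_n|<\epsilon$ by (3.2).

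Apply Doob's inequality with fourth moments to $\bar\xi_n$ and to the $k$ centred binomial proportions, over $n\ge y\epsilon^{-2}$. For $y\ge256$ this gives

$$P[\epsilon^2\tau_\epsilon\ge y]\le Cy^{-2},\qquad0<\epsilon\le1. \tag{3.9}$$

Enlarging $C$ covers all $y>0$.

*General dimension.* In case (a), take $d/2$ independent blocks with $k=1$. In case (b), take $(d-3)/2$ such blocks and one independent block with $k=2$. Raise each kernel to order $m$ by averaging over the $k$-element subsets of its arguments, which does not change $Q_n$. Then add the contrasts, each acting on its own coordinates of $\theta$.

The minimisation separates over the blocks, so (I)–(VI) hold. The bound (3.9) persists, because an error larger than $\epsilon$ requires an error larger than $\epsilon d^{-1/2}$ in some block.

Let $N=\lceil y\epsilon^{-2}\rceil$. With probability tending to one, (3.7) and the monotonicity of $B_n$ bound $\max_{N\le n\le KN}|\theta_n|^2$ by the sum over the blocks of $(B_N+2B_N^2)^2$. This sum, multiplied by $N$, converges in law to $\chi^2_d$. Therefore

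$$\limsup_{\epsilon\to0}P[\epsilon^2\tau_\epsilon\ge y]\le P[\chi^2_d\ge y]+C(Ky)^{-2}.$$

Letting $K\to\infty$ and using (1.2) proves the weak convergence. Convergence of the means follows from (3.9). □

**REMARK.** The minimisers for the contrast (3.5) are equivariant under translations of $Y$, so the example behaves in the same way at every $\theta_0$. No efficiency within this location model is claimed. By (3.8), $Q(\theta)$ is at least a positive multiple of $|\theta|^2\log(1/|\theta|)$ near $0$. Thus the Hessian assumed in [1] does not exist.

**PROOF OF COROLLARY 2.1.** Only odd $d$ needs attention. Adjoin an independent standard normal sample mean to the example of dimension $d-1$. Put $G_1(y)=P[\sup_{t\le1}W_1(t)^2\le y]$, where $W_1$ is one coordinate of $W$. Allowing each of the two parts an error $\epsilon/\sqrt2$ gives

$$\liminf_{\epsilon\to0}P[\epsilon^2\tau_\epsilon\le y]\ge P[\chi^2_{d-1}\le y/2]\,G_1(y/2).$$

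Under (1.1) the limit would be at most $G_1(y)^d$. These bounds are incompatible for small $y$, since $d\ge3$ and $\log G_1(y)\sim-\pi^2/(8y)$ by the Brownian small ball estimate. □

For Theorem 2.2 we need two consequences of Helly's theorem. The second uses the lexicographic argument known from the fractional Helly theorem (Matoušek [10, Chapter 8]).

**LEMMA 3.3.** (i) *Let $\rho_s$ be finitely many non-negative convex functions on a convex set $D\subset\mathbb R^d$, indexed by $m$-element sets $s$. Put $J=m(d+1)+1$, and let $I_1,\ldots,I_J$ be disjoint sets. Suppose that for each $l$ there is $z_l\in D$ with $\sum_{s\cap I_l=\emptyset}\rho_s(z_l)\le A$. Then $\sum_s\rho_s(z)\le JA$ for some $z\in D$.*

(ii) *If $K_1,\ldots,K_{d+1}$ are independent, identically distributed compact convex subsets of $\mathbb R^d$, possibly empty, then*

$$P[K_1\cap\cdots\cap K_{d+1}\ne\emptyset]\le(d+1)\sup_zP[z\in K_1].$$

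**PROOF.** (i) For each $s$, take the convex hull of $\{z_l:s\cap I_l=\emptyset\}$. Any $d+1$ sets $s$ together meet fewer than $J$ of the $I_l$, so their hulls share a point. By Helly's theorem all the hulls share a point $z$. By convexity and non-negativity, $\rho_s(z)\le\sum_{l:s\cap I_l=\emptyset}\rho_s(z_l)$. Now sum over $s$.

(ii) Suppose that the intersection is non-empty, and let $z$ be its lexicographic minimum. The points lexicographically smaller than $z$ form a convex set. Apply Helly's theorem to this set together with the $K_i$. It shows that, for some $i$, the point $z$ is already the lexicographic minimum of $\bigcap_{l\ne i}K_l$. For each fixed $i$, the latter minimum is independent of $K_i$. A union bound finishes the proof. □

**PROOF OF THEOREM 2.2.** Proposition 2.1 settles the case $r\ge2$. Two cases remain: $d=1$, and $d$ odd with $m=1$ or $r\ge4/3$.

If (ii) fails, there are pairs $(F_j,q_j)$ with the same $d,m,r,V$ such that, for the $j$th pair, $\epsilon^2E\tau_\epsilon\le d+1/j$ for arbitrarily small values of $\epsilon$. If (i) fails, let all the pairs equal the offending one, and consider the values of $\epsilon$ in the offending sequence.

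In either case we select one such value $\epsilon=\epsilon_j$ for each $j$, and put $N=2^j\lceil2^{-j}\epsilon^{-2}\rceil$. Below, $t$ and $h$ are positive dyadic rationals, so $tN$ and $hN$ are eventually integers. Let $L_{h,i}$ be the function $L_{hN}$ computed from the $i$th consecutive block of $hN$ observations. We take $\epsilon_j$ so small that the following hold as $j\to\infty$.

(A) $\epsilon\to0$, $N\epsilon^2\to1$, and $x_{tN}\Rightarrow\mathcal N(0,I/t)$ for every $t$.

(B) $S_{tN}+m\epsilon\sum_{i\le tN}g_1(X_i)\to0$ in probability for every $t$. In particular, $S_{tN}$ is tight.

(C) There are centred $\mathbb R^d$-valued functions $\varphi=\varphi_j$ with $E\varphi g_1^T=I$, $E|\varphi|^2\le2\operatorname{tr}V^{-1}$ and $\epsilon\sup|\varphi|\to0$.

(D) If $m=1$ or $r\ge4/3$, then $\|L_{tN}-\sum_{i\le t/h}L_{h,i}\|_{3d}\to0$ in probability whenever $t/h$ is an integer.

For (C), choose $b=b_j$ so large that $V_b=E[g_1g_1^T;|g_1|\le b]\ge V/2$, and centre $V_b^{-1}g_11\{|g_1|\le b\}$. For each fixed pair, the limits in (A)–(D) hold as $\epsilon\to0$, by (VI), the projection theorem for $U$-statistics, the boundedness of $\varphi$, and Lemma 3.1(ii). (When $m=1$, (D) is an identity.) There are countably many of these limits, so a diagonal choice of $\epsilon_j$ achieves them all. From now on $j\to\infty$, and the index $j$ is omitted.

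We have $\epsilon^2\tau_\epsilon\Rightarrow\chi^2_d$. If (i) fails, this is assumed. If (ii) fails, the sequence is tight, and each limit point has mean at most $d$ and stochastically dominates $\chi^2_d$ by (A), so it equals $\chi^2_d$. It follows that

$$P\big[|x_{tN}|\le1<|x_{2tN}|\big]\le P[\tau_\epsilon\ge tN]-P\big[|x_{tN}|>1\big]\to0. \tag{3.10}$$

Pass to a subsequence along which $\min_{|x|=2}L_{tN}(x)$ converges in law on the compact space $[0,\infty]$, for every $t$. Let $\Pi(t)$ be the mass of the limit at $\infty$.

*Step 1: the order of $\Pi$.* We claim that

$$P[\chi^2_d\le t/2]\le\Pi(t)\le P[\chi^2_d\le4t]. \tag{3.11}$$

The upper bound follows from (3.2) with $a=2$, from (A), and from the tightness of $S_{tN}$.

For the lower bound, fix $t$, a number $A>0$ and a unit vector $e$. Put $n=tN$, and let $D$ be the closed ball of radius $1/4$ about $2e$. We shall show that

$$P\big[|x_n|\le1,\ \min_DL_{2n}\le A\big]\to0. \tag{3.12}$$

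Finitely many such balls cover $\{|x|=2\}$ and $A$ is arbitrary. So (3.12) gives $\Pi(2t)\ge P[\chi^2_d\le t]$, as required.

We use a contiguous alternative in the manner of Le Cam. Fix $R\ge3JA$, with $J$ as in Lemma 3.3, and an integer $K\ge J$. Put $f=-R\,e\cdot\varphi/(mt)$. By (C), for large $j$ the formulas

$$dF'=(1+\epsilon f)\,dF,\qquad dF''=(1-(K-1)\epsilon f)\,dF$$

define probability measures. Let $X_1',\ldots,X_{2n}'$ be independent, the first $n$ with law $F$ and the rest with law $F'$. Primes will mark quantities computed from this sample.

The likelihood ratio of this sample with respect to $F^{2n}$ has second moment $(1+\epsilon^2Ef^2)^n=O(1)$. By the Cauchy–Schwarz inequality, events whose probability tends to $0$ under $F^{2n}$ still do so under the new law. Hence (B) remains valid for $S'_{2n}$, and $P[|x_n'|\le1<|x_{2n}'|]\to0$ by (3.10).

The mean of $-m\epsilon\sum_{i\le2n}g_1(X_i')$ tends to $Re$, and the trace of its covariance is at most $2tm^2\operatorname{tr}V+o(1)$. Chebyshev's inequality gives

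$$\limsup P\big[|S_{2n}'-Re|>R/10\big]\le C/R^2, \tag{3.13}$$

with $C$ independent of $R$.

Next we couple this sample to one from $F$. Give each index one of $K$ colours, uniformly and independently of everything else. Replace $X_i'$ by an independent draw from $F''$ whenever $i>n$ has colour $1$. Since $(1-1/K)F'+F''/K=F$, the result is an independent sample from $F$, which we take as $X_1,\ldots,X_{2n}$. Clearly $x_n=x_n'$.

Let $L^{(l)}$ be the sum defining $L_{2n}'$, with every term that involves colour $l$ deleted. Then $L^{(1)}\le L_{2n}$. If $\min_DL_{2n}'>JA$, Lemma 3.3(i) shows that fewer than $J$ colours satisfy $\min_DL^{(l)}\le A$. By the symmetry of the colours,

$$P\big[\min_DL_{2n}\le A,\ \min_DL_{2n}'>JA\big]\le J/K. \tag{3.14}$$

Finally, suppose that $\min_DL_{2n}'\le JA$ and $|S_{2n}'-Re|\le R/10$. On $D$ we have $x\cdot S_{2n}'\ge(7/4-9/40)R>3R/2$. Thus $L_{2n}'(x)-x\cdot S_{2n}'$ is at most $-7R/6$ somewhere on $D$, whereas it is at least $-11R/10$ on the unit ball. So $|x_{2n}'|>1$.

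Combining this with (3.13) and (3.14), the probability in (3.12) is at most

$$P\big[|x_n'|\le1<|x_{2n}'|\big]+J/K+C/R^2+o(1).$$

The first term tends to $0$, and $K$ and $R$ may be arbitrarily large. This proves (3.12), and hence (3.11). In particular, for small $t$, $\Pi(t)$ lies between two positive multiples of $t^{d/2}$.

*Step 2: dimension one.* From here on, $h$ is a negative integer power of $2$. As $\rho\ge0$, comparison of the normalising constants gives, for large $j$,

$$L_{h,i}\le2h^{1-m}L_N,\qquad1\le i\le1/h. \tag{3.15}$$

The blocks are independent, so

$$1-\Pi(1)\le(1-\Pi(h))^{1/h}\le e^{-\Pi(h)/h}.$$

By (3.11), $\Pi(1)<1$, and therefore $\Pi(h)=O(h)$. For $d=1$ this contradicts Step 1.

*Step 3: exceptional blocks are rare.* Assume now that $m=1$ or $r\ge4/3$, so that (D) applies. By (A), (B) and (3.1), there is $A$ such that $P[\min_{D_\sigma(2)}L_N\le A]$ stays away from $0$ for every $\sigma$. Put $h_0=2^{-d}$ and $A_0=2h_0^{1-m}A$. In view of (3.15), Lemma 3.3(ii) applied to the sets

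$$K_i=\{x\in D_\sigma(2):L_{h_0,i}(x)\le A_0\},\qquad1\le i\le d+1,$$

produces non-random points $z_\sigma\in D_\sigma(2)$, depending on $j$, with

$$\liminf P[L_{h_0,1}(z_\sigma)\le A_0]>0. \tag{3.16}$$

For a finite set $B$ of positive integers, put

$$\mu(h,B)=\min_{|x|=2}\sum_{i\in B}L_{h,i}(x),\qquad\ell(h,i)=\max_{|x|=2}L_{h,i}(x).$$

By convexity, $\ell(h,i)\le\sum_\sigma L_{h,i}(z_\sigma)$. Also, for $B\subset B'$,

$$\mu(h,B)\le\mu(h,B')\le\mu(h,B)+\sum_{i\in B'\setminus B}\ell(h,i). \tag{3.17}$$

Pass to a further subsequence along which all the variables $\mu(h,B)$, $\ell(h,i)$ and $L_{h,i}(z_\sigma)$ converge jointly in law, in a countable product of copies of $[0,\infty]$. Mark the limits by a star. The inequalities above pass to the limit. So do, for fixed $h$, the exchangeability of the blocks and the independence of variables built from disjoint sets of blocks.

For $h\le h_0$, (D) gives

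$$P[L_{h,1}^*(z_\sigma)<\infty]^{h_0/h}=P[L_{h_0,1}^*(z_\sigma)<\infty],$$

and the right side is positive by (3.16). Thus $P[L_{h,1}^*(z_\sigma)=\infty]=O(h)$. Summing over $\sigma$, we find a constant $\lambda_0$ such that

$$\alpha_h:=P[\ell^*(h,1)=\infty]\le\lambda_0h,\qquad h\le h_0. \tag{3.18}$$

*Step 4: a power series for $\Pi$.* Call block $i$ exceptional if $\ell^*(h,i)=\infty$. Suppose that $t/h$ is an integer. By (D),

$$\Pi(t)=P\big[\mu^*(h,\{1,\ldots,t/h\})=\infty\big].$$

By (3.17), this event occurs exactly when $\mu^*(h,B)=\infty$ for the set $B$ of exceptional blocks among the first $t/h$. Put

$$\gamma_l(h)=P\big[\ell^*(h,1)=\cdots=\ell^*(h,l)=\mu^*(h,\{1,\ldots,l\})=\infty\big].$$

By (3.18), $\gamma_l(h)\le(\lambda_0h)^l$. Summing over the possible sets $B$ gives

$$\Pi(t)=\sum_{l=1}^{t/h}\binom{t/h}{l}\gamma_l(h)(1-\alpha_h)^{t/h-l}.$$

Let $h\to0$ along a sequence for which $\alpha_h/h\to\lambda$ and $\gamma_l(h)/h^l\to c_l\in[0,\lambda_0^l]$ for every $l$. The $l$th term is at most $(\lambda_0t)^l/l!$. By dominated convergence, for every dyadic $t>0$,

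$$\Pi(t)=e^{-\lambda t}\sum_{l\ge1}c_l\frac{t^l}{l!}.$$

By (3.11), not all the $c_l$ vanish. If $l$ is the first index with $c_l>0$, then $\Pi(t)\sim c_lt^l/l!$ as $t\to0$. Step 1 now forces $d=2l$, which is impossible for odd $d$. □
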